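\documentclass[pra,onecolumn]{revtex4}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VS}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}

\begin{document}
\title{Quantum Perceptron Training with $\sqrt{N}\log^{3/4}K$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Training a perceptron means finding a hyperplane that classifies $N$ given data elements correctly. Suppose that a Gaussian random hyperplane does so with probability at least $1/K$. The quantum version space algorithm of Liao, Sanders and Byrnes then uses $O(\sqrt{NK})$ queries, and a cutting-plane method with Grover search uses $\tO(\sqrt N\log K)$. We give an algorithm that uses $\tO(\sqrt N\log^{3/4}K)$ queries to the data, in every dimension and for every margin. If the oracle only reports whether a hyperplane classifies an element correctly, the cost rises by an additive $\tO(\log^2K)$. The algorithm combines a multiscale cutting-plane potential with a dimension-free Helly-type lemma. We also prove that the exponent $3/4$ is optimal, by encoding a pointer-chasing problem in the training data. The bounds match up to logarithmic factors whenever $\log N$ is at least a constant times $(\log\log K)^3$.
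\end{abstract}

\maketitle

\section{Introduction}

The perceptron~\cite{rosenblatt} is the simplest trainable classifier, and it has become a test case for quantum speedups in machine learning. One is given $N$ labeled points and must find a hyperplane that separates the two classes. The set of all such hyperplanes is the version space.

Wiebe, Kapoor and Svore~\cite{wks} proposed to draw Gaussian random hyperplanes and search among them. If the version space has Gaussian measure at least $1/K$, then $O(K)$ samples suffice, and their search costs $O(N\sqrt K)$ queries. Liao, Sanders and Byrnes~\cite{lsb} reduced this to $O(\sqrt{NK})$. They stated their theorem as $\Theta(\sqrt{N/\gamma})$ for data with margin $\gamma$, using the estimate $K=\Theta(1/\gamma)$ of Ref.~\cite{wks}. Sun, Roget, Di Molfetta and Kadri~\cite{sun} later showed that this estimate fails in higher dimensions, where $K$ can be exponentially large. The upper bound $O(\sqrt{NK})$ is unaffected, and we take $K$ as our parameter. The lower bound of Ref.~\cite{lsb} concerns an arbitrary Boolean matrix, so it does not apply to algorithms that choose their own hyperplanes.

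Such algorithms can be much faster. Sun \emph{et al.}~\cite{sun} combine a cutting-plane method with Grover search for a misclassified element. If each cut is made at the Gaussian centroid, this method takes $O(\log K)$ rounds and $\tO(\sqrt N\log K)$ queries. We know of no better earlier bound in terms of $K$. Other quantum algorithms with $\sqrt N$ scaling depend polynomially on the inverse margin~\cite{wks,lcw} or on the dimension~\cite{ag,senge}. Neither quantity is bounded by a power of $\log K$.

In this paper we show that
\begin{equation}
\tO\big(\sqrt N\,\log^{3/4}K\big)
\end{equation}
queries to the data suffice. The same bound, plus $\tO(\log^2K)$, holds for the classification oracle of Ref.~\cite{lsb} applied to hyperplanes of our choice. In the regime $K=O(1/\gamma)$ considered there, $\sqrt{1/\gamma}$ is thus replaced by $\log^{3/4}(1/\gamma)$. We prove a matching lower bound when $\log N\ge C(\log\log K)^3$, and a lower bound with exponent $3/4-\epsilon$ when $N$ is a sufficiently large power of $\log K$. The precise statement is Theorem~\ref{thm:main}. Only queries are counted throughout.

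Section~\ref{sec:background} fixes the problem and collects our tools. Section~\ref{sec:idea} explains the algorithm informally, and Sec.~\ref{sec:proof} analyzes it. The lower bound and the main theorem are in Sec.~\ref{sec:optimality}, and Sec.~\ref{sec:conclusion} lists what remains open.

\section{Background}
\label{sec:background}

\subsection{Perceptrons}

The data elements are pairs $(x_i,y_i)\in\mathbb R^{D-1}\times\{\pm1\}$, indexed by $i\in[N]$. Let $a_i\in\mathbb R^D$ be the unit vector in the direction of $y_i(x_i,1)$. A hyperplane $p\in\mathbb R^D$, made of a weight vector and a bias, classifies element $i$ correctly if $a_i\cdot p>0$. For $S\subseteq[N]$ put
\begin{equation}
\VS_S=\{p: a_i\cdot p>0\text{ for all }i\in S\},\qquad \Psi(S)=-\ln G(\VS_S),
\end{equation}
where $G$ is the standard Gaussian measure on $\mathbb R^D$. The version space is $\VS=\VS_{[N]}$. We write $G_S$ for $G$ conditioned on $\VS_S$, and $\nu_*=G_{[N]}$.

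\subsection{Version space training}

We set $m=\ln K$ and assume $m\ge2$.

\begin{problem}
\label{prob:train}
Given $m$ and oracle access to $N$ data elements with $G(\VS)\ge e^{-m}$, output a hyperplane $p\in\VS$ with probability at least $2/3$.
\end{problem}

We consider two oracles. The \emph{data oracle} is $U_x|i,z\rangle=|i,z\oplus(x_i,y_i)\rangle$, for data encoded as bit strings of any fixed length. The \emph{classification oracle} is
\begin{equation}
U_f|i,j\rangle=(-1)^{f(i,j)}|i,j\rangle,\qquad f(i,j)=1\iff a_i\cdot p_j>0 .
\end{equation}
Here $(p_j)$ is a finite list of hyperplanes that the algorithm chooses before its first query. Controlled queries are allowed. In Ref.~\cite{lsb} the list consists of Gaussian samples. Ours is a different and much longer list.

The symbols $\tO$ and $\tOm$ hide powers of $\log(Nm)$. The additive term for $U_f$ also involves $\log D$, which we display in the formal statements. The letter $C$ denotes sufficiently large absolute constants, not always the same.

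\subsection{Log-concave measures}

For a probability measure $\nu$ with a log-concave density on $\mathbb R^D$, let $c_\nu$ be its mean and let $\sigma_\nu(a)$ be the standard deviation of $a\cdot X$ for $X\sim\nu$. For $a\ne0$ the variable $a\cdot X$ has three properties~\cite{lv}. It lies on each side of its mean with probability at least $1/e$. Its density is at most $1/\sigma_\nu(a)$. It deviates from its mean by more than $t\sigma_\nu(a)$ with probability at most $e^{1-t}$. Since $1/e-0.3>1/16$, the first two properties give
\begin{equation}
\label{eq:margin}
\nu(a\cdot X\le0)\le0.3\quad\Longrightarrow\quad a\cdot c_\nu\ge\sigma_\nu(a)/16 .
\end{equation}

Relative entropy satisfies the variational inequality
\begin{equation}
\label{eq:dv}
\ln\E_\nu e^{g}\ge\E_{\nu'}g-\KL(\nu'\|\nu).
\end{equation}
Take $g=|Z|/(2\sigma_\nu(a))$ with $Z=a\cdot(X-c_\nu)$. The tail bound gives $\E_\nu e^g\le1+e$, so $\E_{\nu'}|Z|\le2(\KL(\nu'\|\nu)+2)\sigma_\nu(a)$. If $\nu'$ is also log-concave, its density bound gives $\sigma_{\nu'}(a)\le4\E_{\nu'}|Z|$. Hence
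\begin{equation}
\label{eq:compare}
|a\cdot(c_{\nu'}-c_\nu)|+\sigma_{\nu'}(a)\le10\big(\KL(\nu'\|\nu)+2\big)\,\sigma_\nu(a).
\end{equation}

\subsection{Quantum evaluation of decision trees}

Let $Q(g)$ denote the bounded-error quantum query complexity of a function $g$ on a finite set of strings. Lee \emph{et al.}~\cite{lmrss} proved that $Q(g)$ is, up to constant factors, the least $\beta$ for which there are vectors $u_{xj},v_{xj}$ with
\begin{equation}
\label{eq:adv}
\sum_{j:\,x_j\ne y_j}\langle u_{xj},v_{yj}\rangle=\mathbf 1[g(x)\ne g(y)],\qquad
\sum_j\|u_{xj}\|^2\le\beta,\qquad\sum_j\|v_{xj}\|^2\le\beta
\end{equation}
for all inputs $x,y$. The next lemma combines the weighted decision trees of Refs.~\cite{linlin,bt,cmp} with Kothari's input-dependent composition~\cite{kothari}.

\begin{lemma}
\label{lem:tree}
Consider a finite decision tree in which each node branches on the value of some function $g$ of the input. Passing a node costs $Q(g)$. At a Boolean node one may instead fix a price $s>0$ and charge $sQ(g)$ for the value $0$ and $Q(g)/s$ for the value $1$. If the path of every input costs at most $q$, then its leaf can be found with error $0.01$ using $O(q)$ queries.
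\end{lemma}
\begin{proof}
Take optimal vectors (\ref{eq:adv}) for each node. At a priced node, multiply both vectors of $x$ by $s^{1/2}$ if $g(x)=0$ and by $s^{-1/2}$ if $g(x)=1$. This preserves the equality in (\ref{eq:adv}). Now take the direct sum over all nodes, giving $x$ the zero vector at nodes off its path. The squared norms sum to $O(q)$. For two inputs, the node where their paths split contributes $1$ and every other node contributes $0$. These vectors therefore satisfy (\ref{eq:adv}) for the leaf function.
\end{proof}

\section{Multiscale version space training: the basic idea}
\label{sec:idea}

A cutting-plane method keeps a set $S$ of elements that it has read and proposes a center $c$ of $\VS_S$. Adding an element misclassified by $c$ removes a constant fraction of the measure, so there are $O(m)$ additions. Searching all the data before each addition costs about $m\sqrt N$ queries.

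Instead, we check randomly chosen elements against the current center, for $T$ phases of $\tO(N)$ checks each. Only $O(m)$ checks find an error, so Lemma~\ref{lem:tree} evaluates the whole process with about $\sqrt{TNm}$ queries. Each element is then classified correctly by almost all the proposed centers. We would like to output an average of the centers, with $T=O(\sqrt m)$. There are two obstacles.

First, a rare but very large error can spoil an average. We therefore check for errors of relative size $V$ at $V$ times the basic rate. We also choose the center so that such an error raises a potential by about $V$. The potential rises by $O(m)$ in total, so these errors are found only $\tO(m/V)$ times. The two factors of $V$ cancel in the quantum cost. With these checks, each phase halves the remaining error of the average.

Second, the version space may be as thin as $e^{-m}$, so halving alone could take $m$ phases. However, only $O(\sqrt m)$ directions can be thinner than $e^{-\sqrt m}$. We show that, as a result, the thinness in any one direction is certified by $O(\sqrt m)$ elements, up to a factor $e^{O(\sqrt m)}$. Within $O(\sqrt m)$ phases some center classifies all of those elements correctly. Another $O(\sqrt m)$ halvings finish the job, for a total of $\tO(\sqrt N m^{3/4})$ queries.

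The observation that a small set of constraints can spoil only a few rounds is Clarkson's~\cite{clarkson}. Our potential is related to the entropic barrier~\cite{be}, and potentials with one term per error scale have been used in contextual search~\cite{lps}.

\section{Multiscale version space training: detailed proof}
\label{sec:proof}

\subsection{The potential and the algorithm}

Let $\ell=\lceil C\ln(Nm)\rceil$ and $\Lambda=10(4m+5)$. The \emph{levels} are $V=2,4,\dots,V_{\max}$, where $V_{\max}$ is the least power of two that is at least $\Lambda$.

Each phase has a list of $\ell$ \emph{reference measures}. Each reference is an exponential tilt of some $G_{S'}$ with $S'\subseteq S$, meaning that its density relative to $G_{S'}$ is proportional to $e^{\theta\cdot x}$ for some $\theta$. Let $\alpha=(\mu,V)$ range over the pairs of a reference and a level. There are at most $\ell^2$ pairs, and we let $1/\kappa$ be twice their number. For each pair define
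\begin{equation}
Y_\alpha=c_\mu+V(X-c_\mu)\ \text{ with }X\sim\mu,\qquad
\phi_{\alpha,i}(y)=\max\Big\{0,\ \frac{-a_i\cdot y}{V\sigma_\mu(a_i)}-\ell\Big\}.
\end{equation}
For vectors $\theta_\alpha\in\mathbb R^D$ put
\begin{equation}
Z_0=\int_{\VS_S}e^{-\kappa\sum_\alpha\theta_\alpha\cdot x}\,dG(x),\qquad
Z_\alpha=\E\exp\Big(\frac{\theta_\alpha\cdot Y_\alpha}{V}-\sum_{i\in S}\phi_{\alpha,i}(Y_\alpha)\Big).
\end{equation}
The potential is
\begin{equation}
\label{eq:J}
J(S)=\max_{(\theta_\alpha)}\Big(-\ln Z_0-\kappa\sum_\alpha V\ln Z_\alpha\Big).
\end{equation}
At the maximizer, let $\nu$ be the tilt of $G_S$ obtained by normalizing the integrand of $Z_0$. We call $\nu$ the \emph{current measure}. It depends only on the references and on the elements in $S$.

\begin{lemma}
\label{lem:potential}
The maximum in (\ref{eq:J}) is attained, $J$ is nondecreasing in $S$, and the following hold.
\begin{enumerate}
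\item[(i)] $\Psi(S)\le\KL(\nu\|G)\le J(S)$.
\item[(ii)] If $\nu'$ is a tilt of $G_{S''}$ with $S''\supseteq S$, then
\[
J(S)+\KL(\nu'\|\nu)\le\KL(\nu'\|G)+\tfrac12+\tfrac12\max_\mu\KL(\nu'\|\mu).
\]
\item[(iii)] Let $i\notin S$. Adding $i$ to $S$ raises $J$ by at least $0.1$ if $\nu(a_i\cdot X\le0)\ge0.1$. It raises $J$ by at least $\kappa V/5$ if $a_i\cdot c_\nu\le-(\ell+1)V\sigma_\mu(a_i)$ for some pair $(\mu,V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:potential}.
\end{proof}

A \emph{test} of element $i$ draws $\ell$ independent hyperplanes and counts those that misclassify $i$. Put $h=16(\ell+1)$. The types of test are as follows.
\begin{itemize}
\item The \emph{basic} test draws from $\nu$ and fires if the misclassifying fraction is at least $0.2$. We assign it $V=1$.
\item The test of type $(\mu,V)$ draws $c_\nu+hV(X-c_\mu)$ with $X\sim\mu$, and fires if the misclassifying fraction is at least $0.8$.
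\end{itemize}
Let $W$ be the sum of $V$ over all types, and set
\begin{equation}
\varepsilon=\frac1{1024\,h\ell},\qquad R=\frac{\ell NW}{\varepsilon},\qquad T_0=\lceil C\sqrt m\,\rceil,\qquad T=2T_0 .
\end{equation}
The constant in $\ell$ is chosen after the one in $T_0$. Algorithm~\ref{alg:train} is a classical randomized process, which we will evaluate with Lemma~\ref{lem:tree}.

\begin{algorithm}[H]
\caption{Multiscale version space training.}
\label{alg:train}
\begin{algorithmic}
\State $S\gets\emptyset$, and all $\ell$ references $\gets G$
\For{phase $t=1,\dots,T$}
\For{$R$ steps}
\State compute the current measure $\nu$
\State draw $i\in[N]$ uniformly, and draw a type with probability $V/W$
\If{$i\notin S$ and the test of this type fires on $i$}
\State read $a_i$ and add $i$ to $S$
\EndIf
\EndFor
\State $\bar c_t\gets$ the average of $c_\nu$ over the steps of this phase
\State references $\gets$ the measures $\nu$ of $\ell$ independent uniformly random steps of this phase
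\EndFor
\State \Return $p=\sum_{t=T_0+1}^{T}2^{t-T}\bar c_t$
\end{algorithmic}
\end{algorithm}

\subsection{The total rise of the potential}

The function $J$ changes from phase to phase, because the references change. Its total rise is nevertheless $O(m)$.

\begin{lemma}
\label{lem:budget}
In every run, the increases of $J$ within the $T$ phases sum to at most $T+4m$. Moreover, let $\nu$ be $G$ or the current measure at some step, and let $\nu'$ be $\nu_*$ or the current measure at a later step. Then for all $a$,
\begin{equation}
\label{eq:drift}
|a\cdot(c_{\nu'}-c_\nu)|+\sigma_{\nu'}(a)\le\Lambda\,\sigma_\nu(a).
\end{equation}
\end{lemma}
\begin{proof}
Let $S_t$ be the set $S$ at the end of phase $t$. Put $\Psi_t=\Psi(S_t)\le m$, and $\Psi_t=0$ for $t\le0$. Regard $G$ as the only measure of phase $0$. If $\nu$ occurs in phase $t$ and $\nu'$ is as in Lemma~\ref{lem:potential}(ii), we claim that
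\begin{equation}
\label{eq:memory}
\KL(\nu'\|\nu)\le1+\sum_{j\ge0}2^{-j}\big(\KL(\nu'\|G)-\Psi_{t-1-j}\big).
\end{equation}
This is clear for $t=0$. For $t\ge1$ it follows from Lemma~\ref{lem:potential}(ii), the bound $J(S)\ge\Psi_{t-1}$, and the claim for the references, which come from phase $t-1$.

In phase $t$, apply Lemma~\ref{lem:potential}(ii) with $S=S_t$ and $\nu'=G_{S_t}$, for which $\KL(\nu'\|G)=\Psi_t$. Bound the last term by (\ref{eq:memory}) and subtract $J(S_{t-1})\ge\Psi_{t-1}$. This gives
\[
J(S_t)-J(S_{t-1})\le1+\sum_{j\ge0}2^{-j}(\Psi_t-\Psi_{t-1-j}).
\]
The sum over $t$ is at most $T+\sum_j2^{-j}(j+1)m=T+4m$.

Next, (\ref{eq:memory}) implies $\KL(\nu'\|\nu)\le1+2\KL(\nu'\|G)$. For $\nu'=\nu_*$ this is at most $2m+1$. Lemma~\ref{lem:potential}(i) and (ii), with $\nu'=\nu_*$, then show that every current measure has relative entropy at most $2m+1$ with respect to $G$. So $\KL(\nu'\|\nu)\le4m+3$ for all pairs in the statement, and (\ref{eq:compare}) gives (\ref{eq:drift}).
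\end{proof}

Taking $\nu=G$ in (\ref{eq:drift}) shows that every center has norm at most $\Lambda$.

\subsection{Small certificates of thinness}

Write $c_*$ and $\sigma_*$ for $c_{\nu_*}$ and $\sigma_{\nu_*}$, and let $k=\lceil\sqrt m\,\rceil$. The next lemma is in the spirit of the quantitative Helly theorems~\cite{bkp}, but the size of its certificate does not depend on the dimension.

\begin{lemma}
\label{lem:helly}
For each $i$ we have $\sigma_*(a_i)\ge e^{-m-1}\|a_i\|$. There is also a set $I_i\subseteq[N]$ of size at most $2k+1$ such that
\[
a_j\cdot w\ge0\ \text{ for all }j\in I_i\quad\Longrightarrow\quad a_i\cdot w\le Cme^{k}\sigma_*(a_i)\,\|w\| .
\]
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_D$ be the eigenvalues of the covariance of $\nu_*$. Gaussians maximize entropy for a given covariance, so
\[
\|c_*\|^2+\sum_{j}(\xi_j-1-\ln\xi_j)\le2\KL(\nu_*\|G)\le2m .
\]
Every term is nonnegative. Hence $\|c_*\|\le\sqrt{2m}$ and $\xi_j\ge e^{-2m-1}$, which proves the first claim. Also, at most $2m/(2k-1)\le2k$ eigenvalues are below $e^{-2k}$. Let $\Pi$ project onto the span of their eigenvectors. By (\ref{eq:margin}), every element $j$ satisfies
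\begin{equation}
\label{eq:fat}
\|(1-\Pi)a_j\|\le e^k\sigma_*(a_j)\le16e^k\,a_j\cdot c_* .
\end{equation}

Let $w$ be a unit vector in the closed cone $\overline\VS=\{w:a_j\cdot w\ge0\text{ for all }j\}$. The translate of $\nu_*$ by $w$ is supported in $\VS$, and its relative entropy with respect to $\nu_*$ is $w\cdot c_*+\frac12$. So (\ref{eq:compare}) gives $a_i\cdot w\le\rho$, where $\rho=C\sqrt m\,\sigma_*(a_i)$. The Euclidean projection $z$ of $a_i$ onto $\overline\VS$ therefore has $\|z\|\le\rho$. Since $a_i-z$ lies in the polar cone, there are $\lambda_j\ge0$ with
\[
a_i+\sum_j\lambda_ja_j=z,\qquad\text{and hence}\qquad\sum_j\lambda_j\,a_j\cdot c_*\le\rho\sqrt{2m}.
\]

The vectors $(\Pi a_j,\ a_j\cdot c_*)$ lie in a space of dimension at most $2k+1$. By Carath\'eodory's theorem for cones, there are $\lambda'_j\ge0$, supported on a set $I_i$ of size at most $2k+1$, that give the same combination of these vectors as the $\lambda_j$. Put $z'=a_i+\sum_j\lambda'_ja_j$. Then $\Pi(z'-z)=0$, and (\ref{eq:fat}) gives
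\[
\|z'-z\|\le16e^k\sum_j(\lambda_j+\lambda_j')\,a_j\cdot c_*\le32e^k\rho\sqrt{2m}.
\]
If $a_j\cdot w\ge0$ for all $j\in I_i$, then $a_i\cdot w\le z'\cdot w\le\|z'\|\|w\|$, as required.
\end{proof}

\subsection{Correctness and query count}

\begin{lemma}
\label{lem:correct}
With probability at least $0.99$, the values $V$ of the tests that fire sum to $O(\ell^2m)$, and the output satisfies $a_i\cdot p\ge\sigma_*(a_i)/(128\Lambda)>0$ for all $i$.
\end{lemma}
\begin{proof}
Call a step \emph{bad} for element $i$ and the basic type if $\nu(a_i\cdot X\le0)\ge0.3$. Call it bad for $i$ and type $(\mu,V)$ if $a_i\cdot c_\nu\le-4hV\sigma_\mu(a_i)$. Let $s_t(i)$ be the minimum of $\sigma_\mu(a_i)$ over the references chosen at the end of phase $t$. Consider three events.
\begin{enumerate}
\item[(a)] In every test, the misclassifying fraction is within $0.1$ of its expectation. Each test violates this with probability at most $2e^{-\ell/50}$.
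\item[(b)] For each element and type, if at least $\lfloor\ell NW/V\rfloor$ steps are bad for them, then they are drawn in one of the first $\lfloor\ell NW/V\rfloor$ such steps. They are drawn with probability $V/(NW)$ at each step, so each case fails with probability at most $e^{1-\ell}$.
\item[(c)] For all $i$ and $t$, at least half the steps of phase $t$ have $\sigma_\nu(a_i)\ge s_t(i)$. Each case fails with probability at most $2^{-\ell}$.
\end{enumerate}
By the choice of $\ell$, all three hold with probability at least $0.99$. Assume that they do.

If a basic test fires, then $\nu(a_i\cdot X\le0)\ge0.1$. If a test of type $(\mu,V)$ fires, its hyperplanes misclassify $i$ with probability at least $0.7$. Then (\ref{eq:margin}), applied to $-a_i$, gives $a_i\cdot c_\nu\le-(\ell+1)V\sigma_\mu(a_i)$. In both cases $J$ rises by at least $\kappa V/5$. Lemma~\ref{lem:budget} now gives the first claim.

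Conversely, a test drawn at a step that is bad for it fires. For type $(\mu,V)$ this holds because Chebyshev's inequality makes the misclassification probability at least $15/16$. Once $i\in S$, no step is bad for $i$. By (b), each element and type therefore has at most $\varepsilon R/V$ bad steps in the whole run.

Fix $i$, and write $a=a_i$ and $s_t=s_t(i)$. Consider a phase $t\ge2$, and let $\mu$ be a reference with $\sigma_\mu(a)=s_{t-1}$. Since $a\cdot c_*>0$, two applications of (\ref{eq:drift}) give $a\cdot c_\nu\ge-2\Lambda s_{t-1}$ at every step. If $a\cdot c_\nu<0$, the step is bad for the basic type, because $1/e>0.3$. Splitting into dyadic ranges, we obtain
\[
\max\{0,-a\cdot c_\nu\}\le8hs_{t-1}\Big(\mathbf 1[\text{bad for the basic type}]+\sum_{V\ge2}V\,\mathbf 1[\text{bad for }(\mu,V)]\Big).
\]
The average of the right side over the phase is at most $8h\ell\varepsilon s_{t-1}=s_{t-1}/128$. On the other hand, by (c) and (\ref{eq:margin}), at least a quarter of the steps have $a\cdot c_\nu\ge s_t/16$. Thus $a\cdot\bar c_t\ge(s_t-s_{t-1}/2)/64$. The sum defining $p$ telescopes:
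\begin{equation}
\label{eq:telescope}
a\cdot p\ge\big(s_T-2^{-T_0}s_{T_0}\big)/64 .
\end{equation}

By (\ref{eq:drift}), $s_T\ge\sigma_*(a)/\Lambda$. To bound $s_{T_0}$, note that at most $(2k+2)\varepsilon R<(T_0-1)R$ steps are bad for the basic type and some element of $I_i\cup\{i\}$. Choose a step before phase $T_0$ that is not among them, and let $\nu$ be its measure. Then $a_j\cdot c_\nu\ge0$ for all $j\in I_i$. Equations (\ref{eq:drift}) and (\ref{eq:margin}) and Lemma~\ref{lem:helly} give
\[
s_{T_0}\le\Lambda\sigma_\nu(a)\le16\Lambda\,a\cdot c_\nu\le C\Lambda^2me^k\sigma_*(a)=e^{O(\sqrt m)}\sigma_*(a).
\]
With a large enough constant in $T_0$, we have $2^{-T_0}s_{T_0}\le\sigma_*(a)/(2\Lambda)$. The second claim follows from (\ref{eq:telescope}).
\end{proof}

\begin{lemma}
\label{lem:upper}
Problem~\ref{prob:train} can be solved with $\tO(\sqrt Nm^{3/4})$ queries to $U_x$. It can also be solved with $\tO\big(\sqrt Nm^{3/4}+m(m+\log D)\big)$ queries to $U_f$.
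\end{lemma}
\begin{proof}
Fix all the random coins of Algorithm~\ref{alg:train} in advance. It becomes a finite decision tree whose nodes are tests and reads. A test has query complexity $O(\ell)$ and takes the value $1$ when it fires. Give it the price $\eta/V$, where $\eta=\sqrt{m/(TN)}$.

The expected price of the type drawn in one step is at most $(\ell^2+1)\eta/W$. By Markov's inequality, with probability $0.99$ the tests that do not fire cost $O(\ell^3TR\eta/W)=\tO(TN\eta)$ in total. By Lemma~\ref{lem:correct}, the tests that fire cost $\tO(m/\eta)$. Both quantities are $\tO(\sqrt{TNm})=\tO(\sqrt Nm^{3/4})$. There are at most $\min\{N,\tO(m)\}$ reads, and each costs one query to $U_x$.

Apply Lemma~\ref{lem:tree} to the set of inputs on which, for the chosen coins, the output is correct and the cost is within this budget. Each valid input belongs to this set with probability at least $0.98$. This proves the first claim. The tests can be run with $U_f$ alone, and Appendix~\ref{app:oracle} shows how to replace each read by $O(m+\log ND)$ queries to $U_f$. This proves the second claim.
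\end{proof}

\section{Optimality}
\label{sec:optimality}

We construct a problem with $d$ stages that must be solved in order, each costing nearly $\sqrt{Nd}$ queries. We then encode it in a data set with $m=\tO(d^2)$. The encoding is this economical because the answer to each stage has a short certificate.

Apart from $N$, $D$, $m$ and $p$, the symbols in this section are unrelated to those of Sec.~\ref{sec:proof}. Fix integers $r\ge2$ and $d\ge100r$ with $N\ge d^{Cr^2}$.

\subsection{A pointer with a short certificate}

Let $\lambda=\lceil\log_2\binom dr\rceil+1$. We define a partial Boolean function $F$ of $d(\lambda+1)$ bits, which are grouped into $d$ pairs $(y_b,v_b)\in\{0,1\}^\lambda\times\{0,1\}$. The promise is that exactly one set $I\subseteq[d]$ of size $r$ has $\bigoplus_{b\in I}y_b=0$. The value is $F=\bigoplus_{b\in I}v_b$. This is a variant of the $r$-sum problem~\cite{bs,zhandry}.

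\begin{lemma}
\label{lem:sum}
$Q(F)=\Omega\big((d/r)^{r/(r+1)}\big)$, with an absolute implied constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

A \emph{page} is an $n\times n$ array of valid inputs to $F$, so it has $B=n^2d(\lambda+1)$ bits. Its \emph{pointer} is the $n$-bit string whose $j$th bit is the parity of the values of $F$ in row $j$. Put $\ell=\lceil C\ln N\rceil$ and $N'=\lfloor N/(2\ell)\rfloor$. Choose $n$ to be the largest integer with $d\,2^nB\ell\le N'$, and let $L=\lfloor N'/(64\ell B)\rfloor$.

We hide a bit in a \emph{search block}, which is a string of $2L$ bits with a single $1$. The half that contains the $1$ gives the value of the bit. Quantum query complexity is multiplicative under composition of partial Boolean functions~\cite{hls,lmrss}. So the function $F'$ obtained by hiding every input bit of $F$ has $Q(F')=\Omega(Q(F)\sqrt L)$.

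The XOR lemma of Lee and Roland~\cite[Lemma 1.2]{lr}, with parameter $\delta=1/4$, states that computing the parity of $n$ copies of $F'$ with error at most $(1-2^{-n})/2$ takes $\Omega(nQ(F'))$ queries. By the minimax theorem, there are an input distribution and an integer
\begin{equation}
q_0=\Theta\big(Q(F)\sqrt L\big)
\end{equation}
such that every algorithm with $4q_0$ queries has bias at most $2^{-n}$ for this parity. Here bias means $\E(-1)^{\text{output}+\text{parity}}$.

Take $n$ independent samples from this distribution as the rows of a \emph{hidden random page}. Decoding the search blocks gives a \emph{random page}. If an algorithm makes $4q_0$ queries to a hidden random page with pointer $g$ and outputs $\hat g$, then
\begin{equation}
\label{eq:guess}
\Pr[\hat g=g]=2^{-n}\sum_{A\subseteq[n]}\E(-1)^{\sum_{j\in A}(\hat g_j+g_j)}\le2\cdot2^{-n}.
\end{equation}
Indeed, each term with $A\ne\emptyset$ is the bias of an algorithm for one row that samples the other rows itself.

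\subsection{Pointer chasing in an unsorted list}

There are $d$ layers. Layer $t$ has a node $(t,g)$ for every $g\in\{0,1\}^n$, and the nodes hold independent random pages. Put $g_1=0$, and let $g_{t+1}$ be the pointer of the page at node $(t,g_t)$. The task is to find $g_{d+1}$.

The pages are accessible only through a list of $N'$ cells. Each cell has one entry per layer, and the entries have independent labels. A label is blank with probability $1-1/d$, and is otherwise a uniformly random pair $(g,b)\in\{0,1\}^n\times[B]$. An entry of layer $t$ with label $(g,b)$ displays this label and bit $b$ of the page at $(t,g)$. The expected number of copies of each page bit lies between $\ell$ and $8\ell$. A \emph{list query} applies, controlled on a cell index, a unitary determined by what that cell displays.

\begin{lemma}
\label{lem:chase}
An algorithm with $q=dq_0$ list queries outputs $g_{d+1}$ with probability at most $0.1$.
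\end{lemma}
\begin{proof}
View the state of the algorithm as a vector-valued function of all labels and pages, with the $L^2$ norm. Let $U_t$ be the $t$th block of $q_0$ queries, and let $\psi_t=U_t\psi_{t-1}$ be the state after it.

For a node $u$, let $E_u$ be the conditional expectation that forgets the page of $u$ and does not distinguish the labels of $u$ from blanks. It is the product of commuting projections $E_u^{\rm page}$ and $E_{u,i}$, one for the page and one for each cell $i$. Let $P_t$ apply $E_{(t,g_t)}$. This is an orthogonal projection, because $g_t$ depends only on earlier layers. Put
\[
e_t=\|(1-P_{t+1})\psi_t\|,\qquad \varphi_t=U_tP_t\psi_{t-1}.
\]
Then $e_0=0$ and $\|\psi_t-\varphi_t\|=e_{t-1}$. For $1\le t<d$ it follows that
\begin{equation}
\label{eq:hybrid}
e_t\le e_{t-1}+\|(1-P_{t+1})\varphi_t\| .
\end{equation}

\emph{Step 1: the state $\varphi_t$ does not predict $g_{t+1}$.} We prepare $\varphi_t$ with $4q_0$ queries to a hidden random page, which serves as the page of $u=(t,g_t)$. First sample everything that $E_u$ conditions on. The vector $P_t\psi_{t-1}$ is then known and has norm at most $1$. It can be prepared without queries, with the missing norm counted as failure.

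Call a cell free if its entry in layer $t$ is blank or belongs to $u$. Sample the number of copies of each label of $u$ from its conditional distribution. By Chernoff bounds, except with probability $1/N$ there are at least $N'/4$ free cells and at most $16\ell B$ copies. In that case assign to the copies disjoint, uniformly random ordered $L$-tuples of free cells. If the $1$ in search block $b$ is at position $j$ or $L+j$, place each copy of bit $b$ in the $j$th cell of its tuple.

For every hidden page this placement is uniform, so the list has the correct distribution. The display of any cell is determined by two bits of the hidden page. A list query therefore costs four queries, including uncomputation. By (\ref{eq:guess}), any measurement of $\varphi_t$ yields $g_{t+1}$ with probability at most
\[
\beta=3\cdot2^{-n}.
\]
Layer $t+1$ is independent of the other layers. The simulation may therefore hold its labels and pages in a purifying register instead of sampling them. The bound $\beta$ also covers measurements on that register.

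\emph{Step 2: dependence on a node allows one to predict it.} Fix all layers except $t+1$. For fixed pages, $\varphi_t$ is a sum of functions of at most $q$ labels each. For fixed labels, it is a sum of functions of at most $q$ pages each. This holds because each query reads one entry of layer $t+1$, and $P_t$ acts on another layer. Let $\Pi$ project onto the space of functions with these two properties.

Let $E_i$ average over the label of cell $i$ in layer $t+1$. For a function $\chi$ of that label, summing over the nodes $u$ of the layer gives
\[
\sum_u\|(1-E_{u,i})\chi\|^2\le\E|\chi-\chi(\text{blank})|^2=\operatorname{Var}\chi+|\E\chi-\chi(\text{blank})|^2\le3\operatorname{Var}\chi ,
\]
since a blank has probability at least $1/2$. Hence
\[
\sum_u(1-E_u)\preceq\sum_u(1-E_u^{\rm page})+3\sum_i(1-E_i).
\]
The two sums on the right measure the degree in the pages and the degree in the labels. On the range of $\Pi$, each is at most $q$. So the positive operators $M_u=\Pi(1-E_u)\Pi/(4q)$ sum to at most the identity, and they define a measurement on the purifying register. Applied to $\varphi_t$, it returns the node $(t+1,g_{t+1})$ with probability $\|(1-P_{t+1})\varphi_t\|^2/(4q)$. By Step 1,
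\[
\|(1-P_{t+1})\varphi_t\|\le\sqrt{4q\beta}.
\]

\emph{Step 3: summing the errors.} By (\ref{eq:hybrid}) and Step 1 for $t=d$, the square root of the success probability is at most $e_{d-1}+\sqrt\beta\le d\sqrt{4q\beta}$. We have $q=\tO(d^{3/2}\sqrt N)$ and $\beta=\tO(d^2/N)$. The success probability is therefore $\tO(d^{11/2}/\sqrt N)$, which is below $0.1$ because $N\ge d^{Cr^2}$.
\end{proof}

\subsection{Reduction to perceptron training}

\begin{lemma}
\label{lem:encode}
Each list can be mapped to a data set of size $N$ such that $D$ and $-\ln G(\VS)$ are at most $d^2(\log N)^{C}$, and each query to $U_x$ or $U_f$ is a list query. With probability at least $0.99$ over the list, every $p\in\VS$ determines $g_{d+1}$.
\end{lemma}
\begin{proof}
For each layer, introduce Boolean variables for an $n$-bit address, the $B$ bits of one page, the $n^2$ values of $F$, and the running parities of each row. The final parities of a layer are the address variables of the next one. In the \emph{true assignment}, layer $t$ has address $g_t$ and the page of $(t,g_t)$, and the other variables are computed from that page.

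Each variable has two literals, and each literal is a coordinate of $\mathbb R^D$. Thus $D=\tO(d^2)$. We use four kinds of rule, each with a set of premise literals and one conclusion.
\begin{enumerate}
\item With no premises, conclude that a given bit of the first address is $0$.
\item For each nonblank entry of layer $t$ with label $(g,b)$: from the $n$ literals stating that address $t$ is $g$, conclude that page bit $b$ has the displayed value.
\item For each copy of $F$, each $r$-set $I$, and each assignment of $(y_b,v_b)_{b\in I}$ with $\bigoplus_Iy_b=0$: from this assignment, conclude that the value of $F$ is $\bigoplus_Iv_b$.
\item For each parity gate and each assignment of its two inputs, conclude its output.
\end{enumerate}
A rule with premises $A$ and conclusion $z$, and a variable with literals $z_0,z_1$, give respectively the constraints
\begin{equation}
\label{eq:rules}
p_z-5\sum_{z'\in A}p_{z'}>0,\qquad -p_{z_0}-p_{z_1}>0 .
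\end{equation}
Apply one fixed rational rotation that makes the last coordinate of every possible constraint vector nonzero. Each constraint is then a labeled data element, and Gaussian measures are unchanged. We continue in the original coordinates.

Only rules of the second kind depend on the list. The other constraints number $n^2d^{O(r^2)}\le N/2$, and we store them at fixed indices. Each cell receives $\ell$ further indices for its rules, and any excess rules are dropped. Unused indices repeat a fixed constraint. A query to the data is then a list query.

With probability at least $0.99$, no rule is dropped and every page bit appears in the list. Every true literal can then be derived by the rules. By induction, (\ref{eq:rules}) forces $p_z>0$ for each true literal, and hence $p_z<0$ for each false one. So the signs of $p$ give $g_{d+1}$.

It remains to bound the measure. Assign depths $1,\dots,H$ to the variables, with $H=O(dn)$, so that each conclusion is deeper than its premises. Call a rule \emph{active} if all its premises are true. Its conclusion is then true as well. Call a literal \emph{critical} if it is a premise of an active rule. Exactly one rule of the third kind is active for each copy of $F$. So there are only $O(dn^2r\lambda)=\tO(d)$ critical literals.

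Let $k$ be the largest number of premises of a rule, and put $\varepsilon=1/(20k)$. Consider the box
\[
p_z\in\begin{cases}
[-2,-1]&z\text{ false},\\
[\varepsilon^{H+2-j},\,2\varepsilon^{H+2-j}]&z\text{ critical and of depth }j,\\
[\varepsilon,\,2\varepsilon]&z\text{ true and not critical}.
\end{cases}
\]
The second constraint in (\ref{eq:rules}) holds throughout the box. For an inactive rule, the premise coordinates sum to at most $-1+2k\varepsilon=-0.9$, so the left side of its constraint is at least $2.5$. For an active rule, every premise coordinate is at most $2\varepsilon p_z$, so the left side is at least $p_z/2>0$. The box therefore lies in $\VS$. The Gaussian density is bounded below on $[-2,2]$, and so
\[
-\ln G(\VS)=O\big((D+H\,dn^2r\lambda)\ln(1/\varepsilon)\big)\le d^2(\log N)^C .\qedhere
\]
\end{proof}

Together, the two halves of the paper give the main result.

\begin{theorem}
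\label{thm:main}
Consider data sets of size $N$ whose version space in $\mathbb R^D$ has Gaussian measure at least $1/K$, and let $m=\ln K\ge2$.
\begin{enumerate}
\item[(a)] A perceptron that classifies all the data correctly can be found with probability at least $2/3$ using $\tO(\sqrt N\,m^{3/4})$ queries to $U_x$, or using $\tO\big(\sqrt N\,m^{3/4}+m(m+\log D)\big)$ queries to $U_f$.
\item[(b)] For every integer $r\ge2$, if $N\ge m^{Cr^2}$ and $D\ge m$, then $\tOm\big(\sqrt N\,m^{3/4-1/(2r+2)}\big)$ queries to either oracle are necessary. The hidden factors do not depend on $r$.
\end{enumerate}
In particular, if $\ln N\ge C(\ln\ln K)^3$ and $m\le D\le N$, the query complexity for both oracles is
\[
\widetilde\Theta\big(\sqrt N\,\log^{3/4}K\big).
\]
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:upper}. For (b), choose $d=\lfloor\sqrt m/(\log N)^C\rfloor$. Suppose first that $d\ge100r$. The data sets of Lemma~\ref{lem:encode}, padded with unused coordinates, satisfy the promise. A training algorithm therefore finds $g_{d+1}$ with probability above $0.6$. By Lemmas~\ref{lem:sum} and~\ref{lem:chase}, and since $r=O(\log N)$, it makes more than
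\[
dq_0=\tOm\big(d\cdot d^{r/(r+1)}\sqrt{N/d}\big)=\tOm\big(\sqrt N\,m^{3/4-1/(2r+2)}\big)
\]
queries.

If $d<100r$, then $m=(\log N)^{O(1)}$, and a bound of $\Omega(\sqrt N)$ suffices. Take $N-1$ copies of one constraint $a$ and one hidden constraint $\pm a'$ with $a'\perp a$. The version space has measure $1/4$, and each of its points reveals the sign. Finding that sign is an unstructured search problem.

The last statement follows by taking $r=\lceil\ln m\rceil+1$. Then $m^{1/(2r+2)}=O(1)$, and the additive term in (a) is dominated by the main term.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For large data sets, we have determined the quantum query complexity of perceptron training in terms of the Gaussian measure of the version space, up to logarithmic factors. The dependence on $K$ is $\log^{3/4}K$, compared with $\sqrt K$ for searching among sampled hyperplanes and $\log K$ for cutting planes with Grover search. The exponent has the same origin in both bounds: about $\sqrt{\log K}$ stages, each involving about $\sqrt{\log K}$ data elements.

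Three questions remain. Our lower bound leaves a gap when $N$ is only polynomial in $\log K$. We do not know the best additive term for the classification oracle. Finally, our algorithm is obtained from the adversary bound, and we make no claim about its gate count.

\appendix

\section{Proof of Lemma~\ref{lem:potential}}
\label{app:potential}

All the integrals are finite and smooth in $\theta$, because the measures have Gaussian tails. Fix $c\in\VS_S$. The support of each $Y_\alpha$ contains the support of its reference, so $c$ is interior to all the supports. Replacing $x$ by $x-c$ and $Y_\alpha$ by $Y_\alpha-c$ in the linear terms does not change the objective in (\ref{eq:J}). After this replacement, $Z_0$ and every $Z_\alpha$ are bounded away from $0$, and $Z_\alpha\to\infty$ as $\|\theta_\alpha\|\to\infty$. So the maximum is attained.

Let $\nu_\alpha$ be the law of $Y_\alpha$ reweighted by the normalized integrand of $Z_\alpha$. It is log-concave, since each $\phi_{\alpha,i}$ is convex. Setting the gradient in $\theta_\alpha$ to zero gives
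\begin{equation}
\label{eq:means}
c_{\nu_\alpha}=c_\nu\quad\text{for all }\alpha .
\end{equation}
For every $\nu'$ as in (ii), the formula for the density of $\nu$ gives
\begin{equation}
\label{eq:Z0}
-\ln Z_0=\KL(\nu'\|G)-\KL(\nu'\|\nu)+\kappa\sum_\alpha\theta_\alpha\cdot c_{\nu'} .
\end{equation}

(i) Similarly, $-\ln Z_\alpha+\theta_\alpha\cdot c_\nu/V$ is the relative entropy of $\nu_\alpha$ with respect to the law of $Y_\alpha$, plus $\sum_{i\in S}\E_{\nu_\alpha}\phi_{\alpha,i}$. It is therefore nonnegative. Together with (\ref{eq:Z0}) for $\nu'=\nu$, this gives $J(S)\ge\KL(\nu\|G)$. Also $\KL(\nu\|G)=\KL(\nu\|G_S)+\Psi(S)\ge\Psi(S)$.

(ii) Fix $\alpha=(\mu,V)$, write $\mu(\cdot)$ for the density of $\mu$, and put
\[
\bar\phi(x)=\sum_{i\in S}\max\Big\{0,\ \frac{|a_i\cdot(x-c_\mu)|}{\sigma_\mu(a_i)}-\ell\Big\}.
\]
The tail bound gives $\E_\mu\bar\phi\le Ne^{1-\ell}\le1/(2V_{\max})$. For $x\in\mathbb R^D$ and $x'\in\VS_S$, set
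\[
z=(1-1/V)x+x'/V,\qquad y=c_\mu+V(z-c_\mu)=x'+(V-1)(x-c_\mu).
\]
Since $a_i\cdot x'>0$ for $i\in S$, we have $\sum_{i\in S}\phi_{\alpha,i}(y)\le\bar\phi(x)$. Using $V\ge2$ and the log-concavity of $\mu$, we get
\[
\mu(z)\,e^{\theta_\alpha\cdot y/V-\sum_{i\in S}\phi_{\alpha,i}(y)}
\ge\Big(\mu(x)\,e^{\theta_\alpha\cdot(x-c_\mu)-2\bar\phi(x)}\Big)^{1-1/V}\Big(\mu(x')\,e^{\theta_\alpha\cdot x'}\Big)^{1/V}.
\]
The Pr\'ekopa--Leindler inequality~\cite{gardner} states that such a pointwise inequality between three nonnegative functions passes to their integrals. Hence
\[
V\ln Z_\alpha\ge(V-1)\ln\E_\mu e^{\theta_\alpha\cdot(X-c_\mu)-2\bar\phi(X)}+\ln\int_{\VS_S}e^{\theta_\alpha\cdot x}\,d\mu
\ \ge\ -1+\theta_\alpha\cdot c_{\nu'}-\KL(\nu'\|\mu).
\]
The last step uses Jensen's inequality for the first term and (\ref{eq:dv}) for the second. Multiply by $-\kappa$, sum over the $1/(2\kappa)$ pairs, and add (\ref{eq:Z0}). The linear terms cancel, and (ii) follows.

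(iii) Evaluating the objective for $S\cup\{i\}$ at the maximizer for $S$ gives
\[
J(S\cup\{i\})-J(S)\ge-\ln\nu(a_i\cdot X>0)-\kappa\sum_\alpha V\ln\E_{\nu_\alpha}e^{-\phi_{\alpha,i}} .
\]
Every contribution on the right is nonnegative. This proves monotonicity and the first claim of (iii). Under the second hypothesis, (\ref{eq:means}) shows that $\phi_{\alpha,i}\ge1$ on a halfspace whose boundary passes through the mean of $\nu_\alpha$. This halfspace has $\nu_\alpha$-measure at least $1/e$. Thus $\E_{\nu_\alpha}e^{-\phi_{\alpha,i}}\le1-e^{-1}(1-e^{-1})<e^{-1/5}$. \qed

\section{Implementation with the classification oracle}
\label{app:oracle}

To read an element through $U_f$, we use the halfspace learner of Krivcenko, Nguyen and de Wolf~\cite{knw}. Choose a random unit vector $w$. With probability at least $0.99$, every $i$ has $|a_i\cdot w|\ge1/(100ND)$. One query gives the sign of $a_i\cdot w$. Binary search along the line $z+\mathbb Rw$ evaluates the linear function $z\mapsto-(a_i\cdot z)/(a_i\cdot w)$ on a finite grid, and Jordan's gradient algorithm~\cite{jordan} recovers its coefficients. This finds $a_i$ to accuracy $\delta$, with bounded error, using $O(\log(ND/\delta))$ queries to a finite list of hyperplanes.

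A node of our tree must evaluate a function of the input, so we round the result. Let $\zeta=e^{-m}(NDm)^{-C}$, and let $\tilde a_i$ be $a_i$ rounded to a randomly shifted grid of spacing $\zeta/D$. Then $\|\tilde a_i-a_i\|\le\zeta$. With probability at least $0.99$, no coordinate of any $a_i$ is within $\zeta/(200ND^2)$ of a rounding boundary. In that case the learner computes $\tilde a_i$ exactly, with bounded error, in $O(m+\log ND)$ queries. We include $w$ and the shift among the coins, and restrict the inputs in Lemma~\ref{lem:tree} to those satisfying both conditions.

A Gaussian hyperplane gives different signs to $a_i$ and $\tilde a_i$ with probability at most $\zeta$. So the rounded data have a version space of measure at least $e^{-m}-N\zeta\ge e^{-m-1}$. Run Algorithm~\ref{alg:train} on the rounded data with parameter $m+1$. Its analysis did not use the normalization of the vectors.

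Conditioned on the past, each hyperplane $p'$ drawn in a test is log-concave and has $\E\|p'\|\le(NDm)^{O(1)}$. By (\ref{eq:drift}) and Lemma~\ref{lem:helly}, $\tilde a_i\cdot p'$ has standard deviation $\Omega(e^{-m}/m)$, and hence density $O(me^m)$. There are $(Nm)^{O(1)}$ such hyperplanes. If the constant in $\zeta$ is large enough, then with probability at least $0.99$ all of them satisfy $|\tilde a_i\cdot p'|>\zeta\|p'\|$. Answering the tests with $U_f$, which uses the true $a_i$, then produces the same run.

Finally, the output has $\|p\|=O(m)$ and $\tilde a_i\cdot p=\Omega(e^{-m}/m)$, by Lemmas~\ref{lem:helly} and~\ref{lem:correct}. So $a_i\cdot p>0$ for every $i$. For fixed coins the tree is finite, and the hyperplanes at its nodes form the list on which $U_f$ is defined. The total failure probability is below $0.1$.

\section{Proof of Lemma~\ref{lem:sum}}
\label{app:sum}

Let $y_1,\dots,y_d$ be uniformly random, and call an $r$-set a solution if its $y_b$ sum to zero modulo $2$. The expected number $\tau$ of solutions lies in $(1/4,1/2]$. By pairwise independence, there is exactly one solution with probability at least $\tau-\tau^2\ge3/16$.

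In that case $F$ is a linear function of $v$, whose support is the solution $I$. Following Bernstein and Vazirani~\cite{bv}, run an algorithm for $F$ on the uniform superposition over $v$, apply its output as a phase, uncompute, and apply Hadamard gates. The amplitude of $I$ is at least $1/3$. Thus $q=2Q(F)$ queries find a solution with probability at least $1/48$.

We bound this probability by Zhandry's recording argument~\cite{zhandry}, which we repeat to make the dependence on $r$ explicit. Let $E_b$ average over $y_b$. Decompose the state as $\psi=\sum_A\psi_A$, where $\psi_A=\prod_{b\in A}(1-E_b)\prod_{b\notin A}E_b\,\psi$. Only sets with $|A|\le q$ occur. Define
\[
\Delta^2=\sum_A\E\big[\|\psi_A\|^2\,\mathbf 1[A\text{ contains a solution}]\big].
\]
Initially $\Delta=0$, and gates that do not depend on $y$ preserve $\Delta$.

Consider the part of the state that queries index $b$, and fix a set $A\not\ni b$ and the values $y_A$. The query multiplies the function $\chi(y_b)=\psi_A+\psi_{A\cup\{b\}}$ pointwise by a unitary. If $A$ contains a solution, then $\chi$ contributes $\|\chi\|^2$ to $\Delta^2$, and this is unchanged. Otherwise it contributes $\|\mathbf 1_Z(\chi-E_b\chi)\|^2$, where $Z$ is the set of values $y_b$ that complete a solution. The density of $Z$ is at most $\epsilon^2=q^{r-1}2^{-\lambda}$. The query preserves $\|\mathbf 1_Z\chi\|$, and $\|\mathbf 1_ZE_b\chi\|\le\epsilon\|\chi\|$ both before and after it. By the triangle inequality, each query raises $\Delta$ by at most $2\epsilon$.

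Let $\psi^I$ be the part of the final state with output $I$. Split it into $\sum_{A\supseteq I}\psi^I_A$ and $r$ mutually orthogonal pieces, each independent of one coordinate in $I$. Now multiply by the indicator that $I$ is a solution. The terms with $A\supseteq I$ remain orthogonal, and their total norm over all $I$ is at most $\Delta$. Each of the other pieces has its norm multiplied by $2^{-\lambda/2}$. Therefore
\[
\sqrt{1/48}\le2q^{(r+1)/2}\,2^{-\lambda/2}+\sqrt{r\,2^{-\lambda}} .
\]
Since $2^\lambda\ge2(d/r)^r\ge2\cdot100^r$, the last term is at most $0.01$. Hence $q=\Omega\big((d/r)^{r/(r+1)}\big)$. \qed

\begin{thebibliography}{99}
\bibitem{rosenblatt} F. Rosenblatt, The perceptron: a probabilistic model for information storage and organization in the brain, Psychol. Rev. \textbf{65}, 386 (1958).
\bibitem{wks} N. Wiebe, A. Kapoor, and K. M. Svore, Quantum perceptron models, arXiv:1602.04799 (2016).
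\bibitem{lsb} P. Liao, B. C. Sanders, and T. Byrnes, Quadratic quantum speedup for perceptron training, arXiv:2109.04695 (2021).
\bibitem{sun} X. Sun, M. Roget, G. Di Molfetta, and H. Kadri, On quantum perceptron learning via quantum search, arXiv:2503.17308 (2025).
\bibitem{lcw} T. Li, S. Chakrabarti, and X. Wu, Sublinear quantum algorithms for training linear and kernel-based classifiers, Proc. ICML (2019), arXiv:1904.02276.
\bibitem{ag} S. Apers and S. Gribling, Quantum speedups for linear programming via interior point methods, arXiv:2311.03215 (2023).
\bibitem{senge} S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141 (2026), Sec. 10.33.7.
\bibitem{lv} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Struct. Algorithms \textbf{30}, 307 (2007), Sec. 5.
\bibitem{lmrss} T. Lee, R. Mittal, B. W. Reichardt, R. \v{S}palek, and M. Szegedy, Quantum query complexity of state conversion, Proc. FOCS (2011).
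\bibitem{linlin} C. Y.-Y. Lin and H.-H. Lin, Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester, Theory Comput. \textbf{12} (2016).
\bibitem{bt} S. Beigi and L. Taghavi, Quantum speedup based on classical decision trees, Quantum \textbf{4}, 241 (2020).
\bibitem{cmp} A. Cornelissen, N. S. Mande, and S. Patro, Improved quantum query upper bounds based on classical decision trees, arXiv:2203.02968 (2022).
\bibitem{kothari} R. Kothari, An optimal quantum algorithm for the oracle identification problem, Proc. STACS (2014).
\bibitem{clarkson} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM \textbf{42}, 488 (1995).
\bibitem{be} S. Bubeck and R. Eldan, The entropic barrier: a simple and optimal universal self-concordant barrier, Proc. COLT (2015).
\bibitem{lps} A. Liu, R. Paes Leme, and J. Schneider, Optimal contextual pricing and extensions, Proc. SODA (2021).
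\bibitem{bkp} I. B\'ar\'any, M. Katchalski, and J. Pach, Quantitative Helly-type theorems, Proc. Amer. Math. Soc. \textbf{86}, 109 (1982).
\bibitem{bs} A. Belovs and R. \v{S}palek, Adversary lower bound for the $k$-sum problem, Proc. ITCS (2013).
\bibitem{zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, Proc. CRYPTO (2019).
\bibitem{hls} P. H{\o}yer, T. Lee, and R. \v{S}palek, Negative weights make adversaries stronger, Proc. STOC (2007).
\bibitem{lr} T. Lee and J. Roland, A strong direct product theorem for quantum query complexity, Comput. Complexity \textbf{22}, 429 (2013), arXiv:1104.4468.
\bibitem{gardner} R. J. Gardner, The Brunn--Minkowski inequality, Bull. Amer. Math. Soc. \textbf{39}, 355 (2002).
\bibitem{knw} A. Krivcenko, T. Nguyen, and R. de Wolf, Fast quantum algorithms for learning linear threshold functions, arXiv:2609.40331 (2026).
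\bibitem{jordan} S. P. Jordan, Fast quantum algorithm for numerical gradient estimation, Phys. Rev. Lett. \textbf{95}, 050501 (2005).
\bibitem{bv} E. Bernstein and U. Vazirani, Quantum complexity theory, SIAM J. Comput. \textbf{26}, 1411 (1997).
\end{thebibliography}
\end{document}
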